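# No Choice of Centers Removes the Saturation of Sketched Least Squares on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Wang and Zhou fit $N$ noisy samples on $\mathbb S^d$ by regularized least squares over kernel translates centered at a spherical design. This paper determines how much can be gained when the centers and the regularization parameter are chosen freely, even with knowledge of the target and the noise. For a kernel with native space $H^\gamma$ and any nonzero analytic target, we prove that no choice makes the $L^2$ and in-sample errors both smaller in order than $N^{-2\gamma/(4\gamma+d)}$. Under a mild condition on the kernel, we identify the largest possible gain over spherical designs as an explicit functional of the target, up to constants. In the norms of $H^b$ with $d/2<b\le\gamma$, spherical designs are optimal up to a factor $1+o(1)$. Finally, we construct a kernel for which two nearly coincident centers absorb all the noise, so the $L^2$ error alone obeys no such lower bound.

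## 1. Introduction

Measurements in geodesy, cosmology and graphics are often indexed by directions, and they tend to be both numerous and noisy. Regularized least squares with a spherical basis function (SBF) fits such data well, but a direct solution costs $O(N^3)$ operations. Sketching, or the Nyström method [2, 20], lowers the cost by keeping only the kernel translates centered at a set $X$.

We consider the model
$$y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$
where the $x_i$ form a spherical design. Lin, Wang and Zhou [12] took $X$ to be a second, smaller design. For targets in the native space $H^\gamma$ they obtained the $L^2$ rate $N^{-\gamma/(2\gamma+d)}$, which is optimal in the worst case. In their experiments, designs also outperform random centers. A worst-case bound does not, however, limit the accuracy for a given smooth target, where spectral filters converge faster [11]. This raises the question of whether better centers would do the same for the sketch. Centers are in fact often trained on the responses, both in Nyström regression [14] and in sparse variational Gaussian processes [22], whose posterior mean is the same estimator [24].

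The closest lower bound is due to Li, Zhang and Lin [10]. They showed that unsketched kernel ridge regression, with random inputs and a deterministic regularization parameter, saturates in expected error at every nonzero smooth target. For Sobolev kernels their rate is $N^{-2\gamma/(4\gamma+d)}$. Agarwal and Studden [1] optimized the risk of univariate least squares splines over deterministic knots. The saturation theorems in [13, 23] concern noise-free approximation from quasi-uniform centers, and the lower bounds in [5, 16] concern sketches that are too small.

None of these results covers centers of unlimited number that depend on the noise. There is then no approximation barrier, and the usual bias-variance identity fails. Moreover, $m$ centers carry $md$ free parameters but impose only $m$ normal equations, so one might expect that they can be placed to ignore the noise.

This paper makes four contributions. First, we prove that saturation holds simultaneously for all sets of centers and all regularization parameters. Second, we find how the best error depends on the target, both for free centers and for designs. Third, we find the exact asymptotic value of the best error in Sobolev norms of order above $d/2$, and show that designs attain it. Finally, we show by an example that the $L^2$ lower bound needs either the in-sample error or a weak separation of the centers.

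Section 2 describes the estimator. Section 3 states the results, and Section 4 proves them.

## 2. Sketching with Free Centers

### 2.1. Spherical designs

Let $d\ge2$, and let $\omega$ be the uniform probability measure on $\mathbb S^d$. A finite set is a spherical $s$-design if its equal-weight average agrees with $\omega$ on polynomials of degree at most $s$. We call it *tight* if it has at most $c_0s^d$ points. Here $c_0$ is fixed and large enough that tight designs exist for every $s$ [4]. The mesh norm of a set $X$ is $h_X=\max_x\operatorname{dist}(x,X)$.

**Lemma 2.1** ([25, 18]). *If $X$ is an $s$-design, then $h_X\le C/s$, and every cap of radius $1/s$ contains at most $Cs^{-d}|X|$ points of $X$. The constant depends only on $d$.*

The inputs $\Lambda=\{x_i\}_{i=1}^N$ run through a sequence of tight $t$-designs with $N\to\infty$. The noise variables are i.i.d. with mean zero and variance $\sigma^2>0$, and $\mathbf E\exp(\varepsilon_i^2/(c_1\sigma)^2)\le2$ for some $c_1$. This includes bounded and Gaussian noise.

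### 2.2. Sketching with free centers

Let $Z_k$ be the dimension of the space of spherical harmonics of degree $k$, and let $P_k$ be the corresponding Legendre polynomial with $P_k(1)=1$. As in [12], we assume
$$\phi=\sum_{k\ge0}\hat\phi_kZ_kP_k,\qquad 0<\hat\phi_k\le1,\qquad \hat\phi_k\sim(1+k)^{-2\gamma},\qquad \gamma>d/2.$$
Write $\phi_x(x')=\phi(x\cdot x')$. The integral operator $K$ of $\phi$ multiplies harmonics of degree $k$ by $\hat\phi_k$, and $K\delta_x=\phi_x$. Put $A=K^{-1}$ and
$$\|v\|_a=\|A^{a/(2\gamma)}v\|_{L^2(\omega)},\qquad a\in\mathbb R.$$
This is an equivalent Hilbert norm on $H^a$, with inner product $\langle\cdot,\cdot\rangle_a$, and $\|\cdot\|_\gamma$ is the native norm. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing. We write $\langle\cdot,\cdot\rangle_D$ and $\|\cdot\|_D$ for the inner product and norm of $\omega_D=N^{-1}\sum_i\delta_{x_i}$, applied to functions or to vectors in $\mathbb R^N$.

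For any finite $X\subset\mathbb S^d$ and $\lambda\ge0$, let $V_X=\operatorname{span}\{\phi_x:x\in X\}$ and
$$f_{X,\lambda}\in\arg\min_{v\in V_X}\ \|v-y\|_D^2+\lambda\|v\|_\gamma^2.\tag{2.1}$$
When $\lambda=0$, any minimizer is allowed. Taking $X$ to be a design gives the method of [12], and $X=\Lambda$ gives unsketched regularized least squares. We set
$$e=f_{X,\lambda}-f^*,\qquad \mathcal E(X,\lambda)=\|e\|_0+\|e\|_D.$$

## 3. Theoretical Behaviors

The results are expressed through the source function $g=Af^*$. We call $f^*$ *admissible* if it is smooth and, for some $k_0$, the derivatives of $g$ of orders $0,\dots,k_0$ have no common zero. Every nonzero real-analytic function is admissible, because $A$ preserves the exponential decay of harmonic coefficients. This covers all nonzero polynomials and the Franke function tested in [12]. Some condition is needed, since a finite sum of translates can be fitted at rate $N^{-1/2}$ from its own centers.

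Unless stated otherwise, the constants $c,C$ and those in $\sim$ depend only on $d,\phi,c_0,c_1,k_0$ and the Sobolev orders involved. "With high probability" means on an event whose probability tends to one as $N\to\infty$, with $f^*$ and the noise law fixed. Put
$$r_N=\Big(\frac{\sigma^2}{N}\Big)^{\frac{2\gamma}{4\gamma+d}},\qquad q=\frac{2d}{4\gamma+d}.$$

**Theorem 3.1.** *Let $f^*$ be admissible. There is $c_*>0$ such that, with high probability,*
$$c_*\|g\|_{L^q}^{q/2}\,r_N\ \le\ \inf_{X,\ \lambda\ge0}\mathcal E(X,\lambda)\ \le\ C\|g\|_{L^q}^{q/2}\,r_N,\tag{3.1}$$
*where $X$ ranges over all finite subsets of $\mathbb S^d$. In general $c_*$ may depend on $f^*$. It depends only on $d,\phi,c_0,c_1,k_0$ if*
$$\hat\phi_{k+1}/\hat\phi_k\to1.\tag{3.2}$$
*If $X$ is restricted to sets with pairwise distances at least $\tau/t$, for a fixed $\tau>0$, then the same holds with $\|e\|_0$ in place of $\mathcal E$, and $c_*$ depends also on $\tau$.*

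The infimum is taken after the noise is drawn. The lower bound therefore applies to greedy selection, gradient training of the centers, cross-validation and any other rule. For well-separated inputs, the last assertion covers all $2^N$ subsets of the data at once. Compared with [10], we treat a narrower class of kernels and targets, but replace one set of centers by all of them. Condition (3.2) holds whenever $k^{2\gamma}\hat\phi_k$ converges.

**Theorem 3.2.** *Let $f^*$ be admissible. With high probability,*
$$c\|g\|_{L^2}^{q/2}\,r_N\ \le\ \inf_{X\text{ a tight design},\ \lambda\ge0}\mathcal E(X,\lambda)\ \le\ C\|g\|_{L^2}^{q/2}\,r_N,$$
*where the designs may have any strength.*

Thus designs attain the best possible rate. Under (3.2), the factor by which any other centers can improve on them is, up to constants,
$$\big(\|g\|_{L^2}/\|g\|_{L^q}\big)^{d/(4\gamma+d)}.$$
It equals one for constant targets, and it is arbitrarily large for positive $g$ concentrated near a point. The proof attains it with centers that depend on $f^*$ but not on the noise, so seeing the noise is worth only a bounded factor. The univariate analogue of $\int|g|^q$ is classical for optimal deterministic knots [1, 3]. The new point is that it also limits centers adapted to the noise.

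In stronger norms even this gain disappears. For $d/2<b\le\gamma$ and $\beta=b/\gamma$, define
$$\mathcal V(\lambda)=\frac{\sigma^2}{N}\sum_{k\ge0}\frac{Z_k\hat\phi_k^{2-\beta}}{(\hat\phi_k+\lambda)^2},\qquad \mathcal R_N=\min_{\lambda>0}\big\{\lambda^2\|g\|_b^2+\mathcal V(\lambda)\big\},$$
and let $\lambda_N$ be a minimizer. The order of $\mathcal R_N$ is $N^{-4\gamma/(4\gamma+2b+d)}$.

**Theorem 3.3.** *Let $f^*$ be admissible and $d/2<b\le\gamma$. Then*
$$\mathcal R_N^{-1}\inf_{X,\ \lambda\ge0}\|f_{X,\lambda}-f^*\|_b^2\to1\quad\text{in probability}.$$
*The same limit is attained by $\lambda=\lambda_N$ and any $s$-designs with $s\ge N^{2/(4\gamma+2b+d)}\log N$.*

No separation is assumed here. A design with $o(\sqrt N)$ points is asymptotically as good as the best set of centers, and so is $X=\Lambda$. The theorem also corrects the native-norm bound $N^{-\gamma/(2\gamma+d)}$ stated in [12, Theorem 3.1] for $\alpha=2$, $\beta=1$. The best possible order is $N^{-2\gamma/(6\gamma+d)}$, which is larger because $2\gamma>d$.

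The last theorem shows that the in-sample term in (3.1) cannot be dropped without a further hypothesis, even under (3.2).

**Theorem 3.4.** *Let $d=2$ and $1<\gamma\le5/4$, and let the noise have a density. For any sequence of input designs there is a kernel with $k^{2\gamma}\hat\phi_k\to1/2$ for which the following holds almost surely. For all large $N$ and every nonzero $F\in H^{2\gamma}$, there is a set $X$ of $N$ centers such that $f_{X,0}$ is unique, interpolates the data, and satisfies*
$$\|f_{X,0}-F\|_0\le CN^{-\gamma}\|F\|_{2\gamma}.$$

With $F=f^*$, the $L^2$ error is $o(1/N)$ despite the noise. The noise is absorbed by narrow spikes, as in [8], but here the kernel is fixed and only the centers move.

Our results are asymptotic, with thresholds that depend on the target. The range $0<b\le d/2$ is not treated.

## 4. Proofs

A small error forces the centers to be dense wherever $g$ is not small. The normal equations force a residual to vanish at every center. The smoothed noise is too rough to vanish on such a dense set, so the estimator has to fit it.

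Section 4.2 adapts the local approximation scheme of [6] and the cube and bump constructions of [9]. Lemma 4.8 is a version of the superapproximation property of [17].

The symbols $O$, $o$, $\asymp$ and the in-probability symbols $O_P,o_P$ may depend on $f^*$, $\sigma$ and fixed auxiliary choices. They are always uniform over the pairs $(X,\lambda)$ under consideration. We write $\Pi_L$ for the projection onto harmonics of degree at most $L$.

### 4.1. Preliminaries on cubes and designs

Project the faces of $[-1,1]^{d+1}$ radially onto $\mathbb S^d$. A *cube* $Q$ is the image of a dyadic subcube of a face, of side $\ell_Q$. Its *descendants of depth $j$* are its dyadic subcubes of side $2^{-j}\ell_Q$. Families of cubes are finite and have disjoint interiors. Polynomials and derivatives on $Q$ refer to the coordinates of the face.

Let $\kappa=\lceil3\gamma\rceil$, and let $\mathbb P$ be the polynomials of degree at most $\kappa$. Let $|v|_{a,Q}$ be the Sobolev–Slobodeckij seminorm, and put $[v]_{a,Q}=\inf_{p\in\mathbb P}|v-p|_{a,Q}$. The squares of both are superadditive over families. For $d/2<a\le3\gamma$, Sobolev embedding, scaling and the Bramble–Hilbert lemma [7] give
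$$\sum_Q|v|_{a,Q}^2\le C\|v\|_a^2,\quad \inf_{p\in\mathbb P}\|v-p\|_{L^\infty(Q)}\le C\ell_Q^{a-d/2}[v]_{a,Q},\quad [v]_{\gamma,Q}\le C\ell_Q^\gamma[v]_{2\gamma,Q}.\tag{4.1}$$
If each $\zeta_Q$ is smooth, is supported inside $Q$, and has $|\partial^j\zeta_Q|\le\ell_Q^{-|j|}$ for $|j|\le\kappa$, then
$$\Big\|\sum_Qc_Q\zeta_Q\Big\|_a^2\le C\sum_Qc_Q^2\ell_Q^{d-2a},\qquad 0\le a\le\kappa.\tag{4.2}$$
This is immediate for $a=0$ and $a=\kappa$, and follows in between by interpolation.

Given $X$, call a cube *empty* if its interior misses $X$. Call it *full* if none of its descendants of depth $J$ is empty. By Markov's inequality we can fix $J\ge1$ so that any choice of one point per descendant captures at least half the supremum of every $|p|$, $p\in\mathbb P$. For a full cube, choose these points in $X$, and let $\pi_Qv\in\mathbb P$ be the least squares fit to $v$ at them. The linear map $\pi_Q$ reproduces $\mathbb P$ and is uniformly bounded in the supremum norm. Hence
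$$\|v-\pi_Qv\|_{L^2(Q)}\le C\ell_Q^a[v]_{a,Q},\qquad d/2<a\le3\gamma.\tag{4.3}$$
If $v$ vanishes on $X$, then $\pi_Qv=0$. All cubes with $\ell_Q\ge Ch_X$ are full.

**Lemma 4.1.** *For $d/2<a\le3\gamma$ and $z\in\mathbb R^N$,*
$$\big|\|v\|_D-\|v\|_0\big|\le Ct^{-a}\|v\|_a,\qquad |\langle v,v'\rangle_D-\langle v,v'\rangle|\le Ct^{-a}\|v\|_a\|v'\|_a,$$
$$\|\Pi_{t/2}(z\omega_D)\|_0\le\|z\|_D,\qquad \|(I-\Pi_{t/2})(z\omega_D)\|_{-\gamma}\le Ct^{-\gamma}\|z\|_D.$$

*Proof.* Lemma 2.1 and Sobolev embedding on cubes of side $\sim1/t$ give $\|v\|_D\le C(\|v\|_0+t^{-a}\|v\|_a)$. So $v-\Pi_{t/2}v$ has norm at most $Ct^{-a}\|v\|_a$ in both $\|\cdot\|_0$ and $\|\cdot\|_D$. The two inner products agree on the range of $\Pi_{t/2}$. These facts give the first line, and the second by duality. ∎

We use the following form of [19, Theorem 2.1].

**Lemma 4.2.** *Let $T$ be a linear map from $\mathbb R^N$ to a Hilbert space with $\|Tz\|\le L_0\|z\|_D$. For every $x>0$,*
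$$\mathbf P\Big[\big|\|T\varepsilon\|-(\mathbf E\|T\varepsilon\|^2)^{1/2}\big|>L_0\sigma\sqrt{x/N}\Big]\le2\exp(-cx).$$

### 4.2. Approximation from arbitrary centers

For a partition $\mathcal P$ of the sphere into cubes, put $\mathcal A(\mathcal P)^2=\sum_{Q\in\mathcal P}\ell_Q^{4\gamma}\|g\|_{L^2(Q)}^2$.

**Lemma 4.3.** *Let $\mathcal P$ be a partition into full cubes and $F\in H^{2\gamma}$. There is $F_X\in V_X$ such that, for both $a=\gamma$ and $a=2\gamma$,*
$$\|F-F_X\|_{2\gamma-a}^2\le C\sum_{Q\in\mathcal P}\ell_Q^{2a}\|AF\|_{L^2(Q)}^2.$$

*Proof.* The functional $\nu(v)=\sum_Q\int_Q(AF)\,\pi_Qv\,d\omega$ is a combination of evaluations on $X$, so $F_X=K\nu\in V_X$. Since $\|F-F_X\|_{2\gamma-a}=\|AF-\nu\|_{-a}$, the bound follows from (4.3), Cauchy–Schwarz and (4.1). ∎

**Lemma 4.4.** *Let $f^*$ be admissible and $v\in V_X$.*

*(i) Fix $j\ge0$ and $0\le b\le\gamma$. There is $\ell_0=\ell_0(g,j)>0$ with the following property. If every cube of a family has side at most $\ell_0$ and an empty descendant of depth $j$, then*
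$$\sum_Q\ell_Q^{4\gamma-2b}\|g\|_{L^2(Q)}^2\le C_j\|f^*-v\|_b^2.$$

*(ii) As $\|f^*-v\|_0\to0$, we have $h_X\to0$. Once $\|f^*-v\|_0$ is small enough, there is a partition into full cubes with $\mathcal A(\mathcal P)\le C\|f^*-v\|_0$.*

*Proof.* (i) Let $p_Q$ be the Taylor polynomial of $g$ of degree $k_0$ at the midpoint of $Q$, and let $m_Q=\|p_Q\|_{L^\infty(Q)}$. Admissibility and compactness bound $m_Q\ell_Q^{-k_0}$ away from zero. Therefore $\|g-p_Q\|_{L^\infty(Q)}=O(\ell_Q)\,m_Q$.

Let $\zeta_Q$ be a fixed nonnegative bump, rescaled to the empty descendant. With $a=2\gamma-b$, put
$$z=\sum_Q\ell_Q^{2a}\zeta_Qp_Q,\qquad S=\sum_Q\ell_Q^{2a+d}m_Q^2.$$
For small $\ell_0$, equivalence of norms on polynomials gives $\langle g,z\rangle\ge S/C_j$, and (4.2) gives $\|z\|_a^2\le C_jS$. Since $z$ vanishes on $X$ and $Av$ is supported on $X$,
$$\langle g,z\rangle=\langle A(f^*-v),z\rangle\le\|f^*-v\|_b\|z\|_a.$$
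Hence $S\le C_j\|f^*-v\|_b^2$. Finally, $\|g\|_{L^2(Q)}^2\le C\ell_Q^dm_Q^2$.

(ii) The function $g$ vanishes identically on no cube. By (i) with $j=0$, no cube of a given side is empty once the error is small, so $h_X\to0$. We may thus start from a partition into full cubes of one fixed small side. Replace a cube by its children whenever all of them are full. This process stops because $X$ is finite. Every final cube is full and has an empty descendant of depth $J+1$, so (i) applies. ∎

### 4.3. Error decomposition

Put $\xi=\varepsilon\omega_D=N^{-1}\sum_i\varepsilon_i\delta_{x_i}$ and $W=K\xi$. If $T$ multiplies harmonics of degree $k$ by $m_k$, then
$$\mathbf E\|T\xi\|_0^2=\frac{\sigma^2}{N}\sum_kZ_km_k^2.\tag{4.4}$$
Let $(v,v')_\lambda=\langle v,v'\rangle_D+\lambda\langle v,v'\rangle_\gamma$, with seminorm $|v|_\lambda$. The normal equations of (2.1) are
$$(e,v)_\lambda=\langle\xi,v\rangle-\lambda\langle g,v\rangle,\qquad v\in V_X.\tag{4.5}$$
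Equivalently, the residual
$$R=W-K(e\omega_D)-\lambda f_{X,\lambda}\tag{4.6}$$
vanishes on $X$.

**Lemma 4.5.** *Let $\eta=\eta_N\to0$ with $\eta\sqrt N\to\infty$. With high probability, every pair with $\mathcal E(X,\lambda)\le\eta$ satisfies*
$$h_X=o(1),\qquad \lambda\le2\eta/\|g\|_0,\qquad \|K(e\omega_D)+\lambda f^*\|_0=o(\eta).$$

*Proof.* The first claim is Lemma 4.4(ii). By (4.4), $\|W\|_\gamma=o(\eta)$ with high probability. The function $R$ is orthogonal to $V_X$ in $H^\gamma$, so
$$\|R\|_\gamma\le\|W-K(e\omega_D)\|_\gamma=O(\eta).$$
Then (4.3) gives $\|R\|_0\le Ch_X^\gamma\|R\|_\gamma=o(\eta)$. Thus $\|K(e\omega_D)+\lambda f^*+\lambda e\|_0=o(\eta)$. Pairing this function with $Ag$ gives
$$\lambda\big(\|g\|_0^2+o(1)\big)\le\eta\|g\|_D+o(\eta).$$
Since $\|g\|_D\to\|g\|_0$, the second claim follows. Then $\lambda\|e\|_0=o(\eta)$, which gives the third. ∎

Let $u=u_{X,\lambda}\in V_X$ be a solution of (2.1) for the data $y=\varepsilon$, so that
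$$(u,v)_\lambda=\langle\xi,v\rangle,\qquad v\in V_X.\tag{4.7}$$
We call $u$ the *fitted noise*.

**Proposition 4.6.** *For any partition $\mathcal P$ into full cubes, the function $\rho=f^*-f^*_X$ from Lemma 4.3 satisfies*
$$\|\rho\|_0+|\rho|_\lambda+|e-u|_\lambda\le C\big(\mathcal A(\mathcal P)+(\lambda+t^{-2\gamma})\|g\|_0\big).$$

*Proof.* Lemma 4.3 and Cauchy–Schwarz give $\|\rho\|_0\le C\mathcal A(\mathcal P)$ and $\|\rho\|_\gamma^2\le C\mathcal A(\mathcal P)\|g\|_0$. With Lemma 4.1, this bounds the first two terms. Now $v=e-u+\rho$ lies in $V_X$, so (4.5) and (4.7) give
$$|v|_\lambda^2=(\rho,v)_\lambda-\lambda\langle g,v\rangle.$$
Lemma 4.1 gives $\lambda\|v\|_0\le C(\lambda+\sqrt\lambda\,t^{-\gamma})|v|_\lambda$, and the claim follows. ∎

### 4.4. A uniform lower bound for the fitted noise

Put $n=r_N^{-1/(2\gamma)}$, so that $\sigma^2/N=n^{-4\gamma-d}$ and $t/n\to\infty$. In this subsection $\mathcal Q$ is a deterministic family of $M\asymp n^d$ cubes with sides $\asymp1/n$, and
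$$\Delta=\sigma\sqrt{M/N}.$$
The constants $c,C$ will not depend on $\mathcal Q$.

Fix a nonzero smooth function supported inside the unit cube and orthogonal to $\mathbb P$. Rescale it to $Q$, divide by the density of $\omega$, and normalize. This gives $\theta_Q$ with $\|\theta_Q\|_0=1$ and $\langle p,\theta_Q\rangle=0$ for $p\in\mathbb P$. For $\mathcal G\subset\mathcal Q$, define the Hilbert seminorms
$$\Theta(v)^2=\sum_{Q\in\mathcal Q}\ell_Q^{-2\gamma}[v]_{\gamma,Q}^2,\qquad \Omega_{\mathcal G}(v)^2=\sum_{Q\in\mathcal G}\ell_Q^{-4\gamma}\langle v,\theta_Q\rangle^2.$$
By (4.1), $|\langle v,\theta_Q\rangle|\le C\ell_Q^\gamma[v]_{\gamma,Q}$. Hence $\Omega_{\mathcal G}\le C\Theta$.

**Lemma 4.7.** *For large $N$, $\Theta(K(z\omega_D))\le C\|z\|_D$ for all $z\in\mathbb R^N$. There is $c_2>0$ such that, with high probability,*
$$\Theta(W)\le C\Delta\qquad\text{and}\qquad\Omega_{\mathcal G}(W)\ge c\Delta\ \text{ whenever }|\mathcal Q\setminus\mathcal G|\le c_2M.$$

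*Proof.* By (4.1), $\Theta(v)\le C\|v\|_{2\gamma}$ and $\Theta(v)=O(n^\gamma)\|v\|_\gamma$. Splitting $z\omega_D$ at degree $t/2$ and using Lemma 4.1 proves the first claim. Lemma 4.2 therefore applies to $\Theta(W)$ and $\Omega_{\mathcal G}(W)$ with $L_0=C$.

Since $\Lambda$ is a $t$-design, $\Pi_{t/2}\xi$ has covariance $(\sigma^2/N)\Pi_{t/2}$. Thus $\mathbf E\,\Theta(K\Pi_{t/2}\xi)^2$ is at most $\sigma^2/N$ times the squared Hilbert–Schmidt norm of the identity from $H^{2\gamma}$ to the seminorm $\Theta$. This map factors as the restriction $H^{2\gamma}\to\bigoplus_QH^{2\gamma}(Q)/\mathbb P$, which is bounded by (4.1), followed by the direct sum of the embeddings
$$\big(H^{2\gamma}(Q)/\mathbb P,\ [\cdot]_{2\gamma,Q}\big)\to\big(H^\gamma(Q)/\mathbb P,\ \ell_Q^{-\gamma}[\cdot]_{\gamma,Q}\big).$$
By scaling, all these embeddings have the same singular values. They decay like $j^{-\gamma/d}$ and so are square summable. Hence $\mathbf E\,\Theta(K\Pi_{t/2}\xi)^2\le C\Delta^2$. By (4.4), the rest of $W$ has mean square seminorm $O(n^{2\gamma}t^{d-2\gamma}/N)=o(\Delta^2)$. Lemma 4.2 with $x=M$ now bounds $\Theta(W)$.

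For the lower bound, (4.2) gives
$$1\le\|K\theta_Q\|_0\|\theta_Q\|_{2\gamma}\le C\ell_Q^{-2\gamma}\|K\theta_Q\|_0.$$
Also $\|K\theta_Q\|_\gamma=\|\theta_Q\|_{-\gamma}\le C\ell_Q^\gamma$. By Lemma 4.1, for large $N$,
$$\mathbf E\langle W,\theta_Q\rangle^2=\frac{\sigma^2}{N}\|K\theta_Q\|_D^2\ge c\frac{\sigma^2}{N}\ell_Q^{4\gamma}.$$
For each $\mathcal G$ with $|\mathcal G|\ge M/2$, Lemma 4.2 gives $\Omega_{\mathcal G}(W)\ge c\Delta$ outside an event of probability $2\exp(-cM)$. At most $(3/c_2)^{c_2M}$ subfamilies omit at most $c_2M$ cubes. A union bound with small $c_2$ completes the proof. ∎

Next we control the regularization term locally. For $\mu\asymp r_N$, put $\|v\|_*^2=\|v\|_0^2+\mu\|v\|_\gamma^2$. By Lemma 4.1,
$$|v|_\mu=(1+o(1))\|v\|_*\quad\text{uniformly on }H^\gamma.\tag{4.8}$$
A *weight* is a smooth function $w$ with $0\le w\le1$ that does not depend on $N$. If (3.2) is not assumed, we require $w$ to be constant.

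**Lemma 4.8.** *Let $w$ be a weight and $h_X=o(1)$. Uniformly in $v\in V_X$,*
$$\inf_{v'\in V_X}\|w^2v-v'\|_*=o(\|v\|_*),\qquad \mu\langle v,w^2v\rangle_\gamma=\mu\|wv\|_\gamma^2+o(\|v\|_*^2).$$

*Proof.* Both claims are trivial for constant $w$, so assume (3.2). We first show that $T_\chi=K\chi A-\chi$ is compact on $H^0$ and $H^\gamma$ for smooth $\chi$. A coordinate function maps degree $k$ into degrees $k\pm1$. In $T_\chi$ these two components are multiplied by $\hat\phi_{k\pm1}/\hat\phi_k-1\to0$, which gives compactness. The identity $T_{\chi\chi'}=T_\chi K\chi'A+\chi T_{\chi'}$ extends this to polynomials. Approximation in $C^\kappa$ extends it to smooth $\chi$.

Let $T$ be $T_w$ or $T_{w^2}$. For any $\delta>0$, compactness gives an $L$ such that
$$\|(I-\Pi_L)Tv\|_*\le\delta\|v\|_*,\qquad \|\Pi_LTv\|_{2\gamma}=O(\|v\|_0).$$
Now $w^2v=Kw^2Av-T_{w^2}v$, and $Kw^2Av\in V_X$. By Lemma 4.3, $\Pi_LT_{w^2}v$ is within $o(\|v\|_0)$ of $V_X$ in $H^\gamma$. This proves the first claim. For the second, write
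$$\langle v,w^2v\rangle_\gamma=\langle KwAv,wv\rangle_\gamma=\|wv\|_\gamma^2+\langle T_wv,wv\rangle_\gamma,$$
and note that $\sqrt\mu\|T_wv\|_\gamma\le(\delta+o(1))\|v\|_*$. ∎

**Proposition 4.9.** *There are constants $J_1\in\mathbb N$ and $c_3>0$ with the following property. Let $w$ be a weight that is constant on each $Q\in\mathcal Q$ and satisfies*
$$w^2\ge\mu\ell_Q^{-2\gamma}\ \text{ on }Q,\qquad \mu^{-d/(2\gamma)}\|w\|_0^2\le c_3M.\tag{4.9}$$
*Call $Q$ bad if one of its descendants of depth $J_1$ is not full. Let $h_N\to0$. With high probability,*
$$\|u_{X,\lambda}\|_D\ge c\Delta$$
*for all $0\le\lambda\le\mu$ and all $X$ with $h_X\le h_N$ for which at most $c_2M$ cubes of $\mathcal Q$ are bad.*

*Proof.* Let $\Xi_w=\|(I+\mu A)^{-1/2}(w\xi)\|_0$ be the norm of $w\xi$ dual to $\|\cdot\|_*$. For large $N$,
$$\mathbf E\,\Xi_w^2=\frac{\sigma^2}{N}\|w\|_D^2\sum_k\frac{Z_k\hat\phi_k}{\hat\phi_k+\mu}\le C\frac{\sigma^2}{N}\|w\|_0^2\,\mu^{-d/(2\gamma)}\le Cc_3\Delta^2.$$
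By (4.8) and Lemma 4.2, with high probability $\Xi_w\le C\sqrt{c_3}\,\Delta$ and $\Xi_1=O(\Delta)$. We work on this event and that of Lemma 4.7. Neither depends on $(X,\lambda)$.

We may assume $\|u\|_D\le\Delta$. Put $v=(\lambda/\mu)u$. By (4.7), the functional
$$\mathcal L(z)=\langle\xi,z\rangle-\langle u,z\rangle_D-\mu\langle v,z\rangle_\gamma$$
vanishes on $V_X$. Since $\lambda\le\mu$, we have $\langle u,v\rangle_D\ge\|v\|_D^2$. So $\mathcal L(v)=0$ gives $|v|_\mu^2\le\Xi_1\|v\|_*$. Hence $\|v\|_*=O(\Delta)$ and $|\mathcal L(z)|=O(\Delta)\|z\|_*$.

Lemma 4.8 now gives $\mathcal L(w^2v)=o(\Delta^2)$. Using its second claim and $\langle u,w^2v\rangle_D\ge\|wv\|_D^2$, we obtain
$$|wv|_\mu^2\le\Xi_w\|wv\|_*+o(\Delta^2).$$
Thus $\|wv\|_*\le C\sqrt{c_3}\,\Delta$. By (4.9) and (4.1),
$$\Theta(\lambda u)=\mu\Theta(v)\le C\sqrt\mu\|wv\|_\gamma\le C\sqrt{c_3}\,\Delta.$$

The function $R'=W-K(u\omega_D)-\lambda u$ vanishes on $X$ by (4.7). Let $\mathcal G$ consist of the cubes that are not bad. For $Q\in\mathcal G$, apply (4.3) on the descendants of depth $J_1$ to get $\|R'\|_{L^2(Q)}\le C(2^{-J_1}\ell_Q)^\gamma[R']_{\gamma,Q}$. Therefore $\Omega_{\mathcal G}(R')\le C2^{-\gamma J_1}\Theta(R')$, and Lemma 4.7 yields
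$$c\Delta\le\Omega_{\mathcal G}(W)\le C2^{-\gamma J_1}\Theta(W)+C\Theta(W-R')\le C\big(2^{-\gamma J_1}+\sqrt{c_3}\big)\Delta+C\|u\|_D.$$
Choosing $J_1$ large and $c_3$ small proves the proposition. ∎

### 4.5. Proofs of Theorems 3.1 and 3.2

We begin with two facts used in both proofs. Note that $t^{-2\gamma}=o(r_N)$ and $2\gamma q/d=1-q/2$.

Let $\eta$ be a fixed positive multiple of $r_N$, and let $\mu=2\eta/\|g\|_0$. By Lemmas 4.4(ii) and 4.5 and Proposition 4.6, with high probability,
$$\mathcal E(X,\lambda)\le\eta\quad\Longrightarrow\quad h_X=o(1),\quad \lambda\le\mu,\quad \|u\|_D\le C\eta.\tag{4.10}$$

For the upper bounds, take $\lambda=t^{-2\gamma}$ and deterministic sets $X$ with $|X|\to\infty$. Lemma 4.1 gives $\mathcal E\le C|e|_\lambda$. By (4.7), $|u|_\lambda$ is at most the $D$-norm of the projection of $\varepsilon$ onto $V_X|_\Lambda$. Lemma 4.2 and Proposition 4.6 then show that, with high probability,
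$$\mathcal E(X,t^{-2\gamma})\le C\big(\mathcal A(\mathcal P)+\sigma\sqrt{|X|/N}\big)+o(r_N)\tag{4.11}$$
for any partition $\mathcal P$ into full cubes.

*Proof of Theorem 3.1.* Put $G=\int|g|^q\,d\omega$ and $\eta=\delta r_N\sqrt G$, with $\delta>0$ to be chosen. Consider the open set
$$U=\{0<|g|^{2-q}<2\|g\|_0^2/G\}.$$
Outside $U$ we have $|g|^q\le Gg^2/(2\|g\|_0^2)$, so $\int_U|g|^q\,d\omega\ge G/2$. Choose a family of cubes $B_i\subset U$, independent of $N$ and $\delta$, that carries at least $G/4$ of this integral and has $g_i\le|g|\le2g_i$ on $B_i$ for some numbers $g_i>0$.

Let $B_i'$ be a descendant of depth two lying in the interior of $B_i$. Form $\mathcal Q$ by dividing each $B_i'$ into cubes of side $\ell_i$, where $\ell_i\le n^{-1}g_i^{-q/d}<2\ell_i$. Then
$$M\sim n^dG,\qquad \Delta\sim r_N\sqrt G,\qquad \ell_Q^{4\gamma}\|g\|_{L^2(Q)}^2\sim\sigma^2/N\quad(Q\in\mathcal Q).\tag{4.12}$$

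Set $w_i^2=4^\gamma\mu n^{2\gamma}g_i^{1-q/2}$. These numbers do not depend on $N$, and $w_i^2\le C\delta$ because $B_i\subset U$. Also $\mu\ell_i^{-2\gamma}\le w_i^2\le4^\gamma\mu\ell_i^{-2\gamma}$. With $p=d/(2\gamma)<1$, it follows that
$$\mu^{-p}w_i^2=(w_i^2)^{1-p}(w_i^2/\mu)^p\le C\delta^{1-p}\ell_i^{-d}.$$
Under (3.2), take $w=\sum_iw_i\chi_i$, where $0\le\chi_i\le1$ is smooth, is supported inside $B_i$, and equals one on $B_i'$. Then $\mu^{-p}\|w\|_0^2\le C\delta^{1-p}M$. Without (3.2), take $w=\max_iw_i$. The same bound then holds with the extra factor $1/\min_i\omega(B_i)$, which depends on $f^*$. In both cases (4.9) holds for small $\delta$.

Suppose that $\mathcal E(X,\lambda)\le\eta$. Every bad cube has an empty descendant of depth $J+J_1$. By Lemma 4.4(i) and (4.12), there are at most $C\eta^2N/\sigma^2\le C\delta^2M$ bad cubes. For small $\delta$, Proposition 4.9 and (4.10) give
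$$cr_N\sqrt G\le\|u\|_D\le C\delta r_N\sqrt G.$$
This is impossible when $\delta$ is small enough, which proves the lower bound.

For separated centers we use the Bernstein inequality of [15]: if the points of $X$ are at least $h$ apart, then $\|v\|_\gamma\le Ch^{-\gamma}\|v\|_0$ on $V_X$. With $h=\tau/t$, Lemma 4.1 gives $\|v\|_D\le C_\tau\|v\|_0$ on $V_X$. Suppose $\|e\|_0\le\eta$. Lemma 4.4(ii) and Proposition 4.6 with $\lambda=0$ provide $\rho$ with $\|\rho\|_0+\|\rho\|_D\le C\eta$ and $e+\rho\in V_X$. Hence $\mathcal E\le C_\tau\eta$, and the lower bound for $\|e\|_0$ follows.

For the upper bound, fix a partition into cubes $B$ with $\sum_B\omega(B)g_B^q\le2G$, where $g_B=\max_B|g|>0$. Divide each $B$ into cubes of side $\sim n^{-1}g_B^{-q/d}$ to obtain $\mathcal P$. Let $X$ consist of the midpoints of their descendants of depth $J$. Then $|X|\le Cn^dG$ and $\mathcal A(\mathcal P)^2\le Cr_N^2G$, so (4.11) gives the claim. The minimal distance in $X$ is $\asymp1/n$, which exceeds $\tau/t$ for large $N$. ∎

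*Proof of Theorem 3.2.* For the upper bound, take a tight design of strength $s\sim n\|g\|_0^{q/d}$. Lemma 2.1 gives a partition into full cubes with $\mathcal A(\mathcal P)\le Cs^{-2\gamma}\|g\|_0$, and (4.11) applies.

For the lower bound, put $\eta=\delta r_N\|g\|_0^{q/2}$. Let $\mathcal Q$ consist of all cubes of one side $\ell\sim n^{-1}\|g\|_0^{-q/d}$. Then $\Delta\sim\eta/\delta$ and $\mu\sim\delta\ell^{2\gamma}$. For small $\delta$, a constant weight with $w^2=C\delta$ satisfies (4.9).

Suppose that a tight $s$-design $X$ has $\mathcal E(X,\lambda)\le\eta$. Since $h_X=o(1)$ and $|X|\le c_0s^d$, we have $s\to\infty$. By Lemma 2.1, each cube of side $\sim1/s$ contains at most $C$ centers, so it has an empty descendant of bounded depth. Lemma 4.4(i) gives $s^{-2\gamma}\|g\|_0\le C\eta$. Therefore $h_X^{2\gamma}\le C\delta\ell^{2\gamma}$, and no cube is bad when $\delta$ is small. Proposition 4.9 and (4.10) now give $c\eta/\delta\le C\eta$, which is impossible for small $\delta$. ∎

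### 4.6. Proof of Theorem 3.3

In this subsection put $n=(N/\sigma^2)^{1/(4\gamma+2b+d)}$ and $r=n^{-2\gamma}$, so that $\sigma^2/N=r^2n^{-2b-d}$. For $0<\lambda\le1$ we have $\mathcal V(\lambda)\asymp r^2(r/\lambda)^{(2b+d)/(2\gamma)}$. Hence $\mathcal R_N\asymp r^2$ and $\lambda_N\asymp r$. Since $b>d/2$, we also have $t^{-b}=O(N^{-1/2})=o(r)$.

For the lower bound it suffices to consider pairs with $\|e\|_b^2\le\mathcal R_N$. They have $\mathcal E=O(r)$ by Sobolev embedding. Fix a large $L$.

*Step 1: low degrees.* Put $\zeta=e\omega_D-e$. Lemma 4.1 gives $\|\zeta\|_{-b}=o(r^2)$. By Lemma 4.5, with high probability,
$$\lambda=O(r),\qquad \|\Pi_L(e+\lambda g)\|_b=o(r).\tag{4.13}$$

*Step 2: the residual.* By (4.6),
$$AR=\xi-(I+\lambda A)e-\lambda g-\zeta.\tag{4.14}$$
Write $R=R_1+R_2$, where
$$R_1=K(\Pi_n\xi-e-\lambda g),\qquad R_2=K(\xi-\Pi_n\xi-\zeta)-\lambda e.$$
By (4.4), $\|R_1\|_{2\gamma+b}=O_P(r)$ and $\|R_2\|_b=O_P(r^2)$.

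Let $S_\theta$ be the mean over geodesic spheres of radius $\theta=c/(Ln)$. Its multipliers $P_k(\cos\theta)$ lie in $[-1,1]$. For small $c$ they satisfy $1-P_k(\cos\theta)\sim(k\theta)^2$ when $k\le Ln$. Put $\mathcal D=(I-S_\theta)^\kappa$. The bounds on $R_1$ and $R_2$ give $\|\mathcal DR\|_0=O_P(n^{-b}r^2)$.

Fix $0<\delta<1$, and partition the sphere into cubes of side $\sim\delta/n$. Let $E$ be the union of those that are not full. Lemma 4.4(i) gives $\int_Eg^2\,d\omega=O(n^{-2b})$. The zero set of $g$ is null, since it is covered by the regular zero sets of finitely many derivatives of $g$ in each chart. Hence $\omega(E)=o(1)$. Since $\theta\asymp\delta/n$, the $\kappa\theta$-neighborhood $E'$ of $E$ also has measure $o(1)$.

On a full cube, $R=(R_1-\pi_QR_1)+(R_2-\pi_QR_2)$. So (4.3) gives $\|R\|_{L^2(E^c)}=\delta^bO_P(n^{-b}r^2)$, with $O_P$ independent of $\delta$. Outside $E'$, the function $\mathcal DR$ depends only on $R|_{E^c}$. By Hölder's inequality,
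$$\|\mathcal DR\|_{L^{4/3}}\le2^\kappa\|R\|_{L^2(E^c)}+\omega(E')^{1/4}\|\mathcal DR\|_0.$$
As $\delta$ is arbitrary,
$$\|\mathcal DR\|_{L^{4/3}}=o_P(n^{-b}r^2).\tag{4.15}$$

*Step 3: degrees of order $n$.* Put $\Pi=\Pi_{Ln}-\Pi_{n/L}$. On the range of $\Pi$, the operator $\mathcal D$ has an inverse of norm $O(1)$. Define
$$z_\lambda=(I+\lambda A)^{-1}\Pi\xi,\qquad Y_\lambda=\mathcal D^{-1}A^{1+\beta}(I+\lambda A)^{-1}z_\lambda.$$
We have $\|z_\lambda\|_b=O_P(r)$ and $\|\Pi(\lambda g+\zeta)\|_b=o(r)$. Therefore (4.14) gives
$$\langle\Pi e,z_\lambda\rangle_b=\|z_\lambda\|_b^2-\langle\mathcal DR,Y_\lambda\rangle+o_P(r^2).$$

For large $N$ we have $Ln\le t/2$, so $\Pi\xi$ has covariance $(\sigma^2/N)\Pi$. At each $x$, both $Y_\lambda(x)$ and $r\,\partial_\lambda Y_\lambda(x)$ are thus linear forms in $\varepsilon$ with variance $O(n^{2b})$. Their fourth moments are $O(n^{4b})$. Integrating over $x$ and then over $0\le\lambda\le O(r)$ gives $\sup_\lambda\|Y_\lambda\|_{L^4}=O_P(n^b)$. By (4.15),
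$$\|\Pi e\|_b^2\ge2\langle\Pi e,z_\lambda\rangle_b-\|z_\lambda\|_b^2=\|z_\lambda\|_b^2-o_P(r^2).$$

Let $\mathcal V_L(\lambda)=\mathbf E\|z_\lambda\|_b^2$, the part of the series $\mathcal V(\lambda)$ with $n/L<k\le Ln$. Lemma 4.2 with $L_0=O(n^b)$ gives $\|z_\lambda\|_b^2=\mathcal V_L(\lambda)+o_P(r^2)$ for each fixed $\lambda/r$. This is uniform for $\lambda=O(r)$, because $\|z_\lambda\|_b^2/r^2$ and $\mathcal V_L(\lambda)/r^2$ are Lipschitz in $\lambda/r$ with constant $O_P(1)$. Together with (4.13), we obtain
$$\|e\|_b^2\ge\lambda^2\|\Pi_Lg\|_b^2+\mathcal V_L(\lambda)-o_P(r^2).\tag{4.16}$$

Choose a constant $\tau>0$ with $\mathcal V(\tau r)\ge2\mathcal R_N$. For $\lambda\ge\tau r$,
$$\mathcal V(\lambda)-\mathcal V_L(\lambda)\le C\big(L^{-2b-d}+\tau^{-2}L^{2b+d-4\gamma}\big)r^2.$$
For $\lambda<\tau r$, we have $\mathcal V_L(\lambda)\ge\mathcal V_L(\tau r)$. Letting $L\to\infty$ in (4.16) proves $\inf_{X,\lambda}\|e\|_b^2\ge(1-o_P(1))\mathcal R_N$.

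*Step 4: attainment.* Take $\lambda=\mu=\lambda_N$, and let $X$ be a design as in the theorem, so that $s^{-\gamma}=o(r)$. With this $\mu$, (4.8) still holds, and $\|v\|_b=O(n^b)\|v\|_*$. Put
$$F=(I+\lambda A)^{-1}(f^*+\xi),\qquad F'=(I+\lambda A)^{-1}(f^*+\Pi_{n\log n}\xi).$$
By (4.4),
$$\mathbf E\|F-f^*\|_b^2\le\mathcal R_N,\qquad \|F-F'\|_*=o_P(rn^{-b}),\qquad \|F'\|_{2\gamma}=O_P(1).$$
Lemma 4.3 gives $\|F'-F'_X\|_*=O_P(s^{-2\gamma}+\sqrt r\,s^{-\gamma})=o_P(rn^{-b})$. For $v\in V_X$, the normal equations and Lemma 4.1 give
$$(f_{X,\lambda}-F,v)_\lambda=\langle F-f^*,v\rangle-\langle F-f^*,v\rangle_D=o_P(r^2n^b)\|v\|_*.$$
Take $v=f_{X,\lambda}-F'_X$ and use $r^2n^b\le rn^{-b}$. This yields $\|f_{X,\lambda}-F\|_*=o_P(rn^{-b})$, and hence $\|f_{X,\lambda}-F\|_b=o_P(r)$.

The nonnegative variable $\|F-f^*\|_b^2/\mathcal R_N$ has mean at most one. By the lower bound already proved, it is at least $1-o_P(1)$. It therefore tends to one in probability, and so does $\|e\|_b^2/\mathcal R_N$. ∎

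### 4.7. Construction of the kernel and proof of Theorem 3.4

Let $d=2$ and $1<\gamma\le5/4$. Consider the kernels with
$$\hat\phi_k=\tfrac12(1+a_k)(1+k)^{-2\gamma},$$
where $a$ lies in the open ball of radius $1/2$ in the Banach space of null sequences.

For each input design $\Lambda$, fix a countable dense set of points $z$ for which the numbers $z\cdot x_i=\cos\theta_i$ are distinct and $0<\theta_i<\pi$. For each such $z$, fix a unit tangent vector $z'$ with $z'\cdot x_i\ne0$ for all $i$. Put
$$z_h=z\cos h+z'\sin h,\qquad \psi_h=(\phi_{z_h}-\phi_z)/h,\qquad 0<h<1.$$
Since $1-P_k(\cos h)\le k^2h^2/2$ and $\gamma>1$,
$$\|\psi_h\|_0^2\le\sum_k(2k+1)k^2\hat\phi_k^2\le C.\tag{4.17}$$

**Lemma 4.10.** *There is an $a$ such that $\{\psi_h|_\Lambda:0<h<1\}$ is dense in $\mathbb R^N$ for every $\Lambda$ and every chosen $z$.*

*Proof.* Fix $\Lambda$, $z$ and an open ball $B\subset\mathbb R^N$. The set of $a$ for which some $\psi_h|_\Lambda$ lies in $B$ is open. By Baire's theorem, it suffices to show that it is dense.

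The kernel with $a=0$ is smooth on $(-1,1)$. Indeed, it is a constant multiple of
$$\int_0^1\frac{(1-\rho^2)(\log(1/\rho))^{2\gamma-1}}{(1-2\rho x+\rho^2)^{3/2}}\,d\rho.$$
So for finitely supported $a$, we have $\psi_h(x_i)\to(z'\cdot x_i)\phi'(\cos\theta_i)$ as $h\to0$. Such $a$ are dense. It remains to show that finitely supported perturbations of arbitrarily small norm can move $(\phi'(\cos\theta_i))_i$ to any point of $\mathbb R^N$.

For a given bound on the norm, the attainable displacements form a convex symmetric set. If this set were not all of $\mathbb R^N$, some nonzero linear functional $(\alpha_i)$ would be bounded on it. This would imply
$$\sum_{k\ge1}k^{1-2\gamma}\Big|\sum_i\alpha_iP_k'(\cos\theta_i)\Big|<\infty.\tag{4.18}$$
Darboux's formula [21, Theorem 8.21.8] gives
$$P_k'(\cos\theta)=c(\theta)\sqrt k\,\cos\big((k+\tfrac12)\theta-\tfrac{3\pi}4\big)+O(k^{-1/2}),\qquad c(\theta)>0.$$
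The inner sum in (4.18) is therefore $\sqrt k\,(T_k+O(1/k))$, where $T_k$ is a nonzero trigonometric sum with distinct frequencies in $(0,\pi)$. The sequence $T_k$ is bounded and has positive mean square. So $|T_k|$ is bounded away from zero on a set of positive lower density. Since $3/2-2\gamma\ge-1$, this contradicts (4.18). ∎

*Proof of Theorem 3.4.* Take the kernel from Lemma 4.10, and let $X_1=\Lambda\setminus\{x_1,x_2\}$. Then $h_{X_1}\le C/t$. By strict positive definiteness, restriction to $\Lambda$ is injective on $V_{X_1\cup\{x_1\}}$. By continuity it is injective on $V'=V_{X_1\cup\{z\}}$ for one of the chosen points $z$ close to $x_1$. Thus $V'|_\Lambda$ is a fixed hyperplane of $\mathbb R^N$, and almost surely it does not contain $y$.

Given $F$, Lemma 4.3 provides $F_1\in V_{X_1}$ with
$$\|F-F_1\|_0\le Ct^{-2\gamma}\|F\|_{2\gamma}\le CN^{-\gamma}\|F\|_{2\gamma}.$$
The vector $y'=y-F_1|_\Lambda$ lies outside $V'|_\Lambda$. By Lemma 4.10, choose $h_j$ with $\|\psi_{h_j}-jy'\|_D\le1$, and put $v_j=\psi_{h_j}/j$. Then $v_j|_\Lambda\to y'$, while $\|v_j\|_0\to0$ by (4.17).

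Let $X=X_1\cup\{z,z_{h_j}\}$, so that $V_X=V'+\mathbb Rv_j$. For large $j$, restriction maps $V_X$ bijectively onto $\mathbb R^N$. Hence $f_{X,0}$ is the unique interpolant, say $v_j'+\alpha_jv_j$ with $v_j'\in V'$. The limiting linear system is invertible and has the solution $(F_1,1)$. Therefore $v_j'\to F_1$ and $\alpha_j\to1$, so $\|f_{X,0}-F_1\|_0\to0$. Taking $j$ large completes the proof. ∎
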